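\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem,natbib}
\setcitestyle{round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\xx}{\langle x\rangle}

\begin{document}
\title{Fully efficient estimators of censored regression in the presence of outliers: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust estimator is called fully efficient when it matches maximum likelihood on samples without outliers. We determine when, on a sample that does contain outliers, an estimator can match maximum likelihood applied to the regular observations alone. The outliers may be a constant fraction of the sample and may be chosen after seeing the data. We suppose that they lie in an unknown union of $k$ slabs of model probability $\alpha$; the slabs may cross the center of the data. For right censored regression with generalized log-gamma errors and a continuous covariate, and for $n^{-1/2}\le\alpha\le1/2$, we prove that such an estimator exists if and only if $k\alpha\log(1/\alpha)\to0$. The estimator we construct applies to general smooth parametric regression models, uses no estimate of the censoring distribution and has valid standard errors. Beyond the threshold its rate is minimax up to logarithmic factors, and under arbitrary outliers its bias has the optimal order. Censored outliers in the body of the data behave differently: one tied group of them can make the goal unattainable.
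\end{abstract}

\section{Introduction}
Accelerated failure time (AFT) regression with generalized log-gamma (GLG) errors contains the lognormal, Weibull and gamma models for lifetimes. \citet{ALMY} proposed robust estimators of its regression, scale and shape parameters under right censoring. Their truncated maximum likelihood (TML) procedure rejects the observations that are unlikely under an initial fit and applies maximum likelihood (ML) to the rest. Like its predecessors \citep{GY,MY,LMY}, it is designed to be robust and fully efficient.

Full efficiency, in these papers, is a property of samples without outliers. The data examples of \citet{ALMY} use a more demanding benchmark: the ML fit after the outliers have been removed. We call an estimator \textit{oracle efficient} if it is asymptotically equivalent to ML computed from the regular observations only. Such an estimator has no asymptotic bias and loses no precision. This cannot be achieved for arbitrary outliers, since a fraction $\varepsilon$ of them forces an error of order $\varepsilon$ \citep[e.g.][]{CGR}. The question is which outliers can be removed at no cost.

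The available answers concern outliers that are far from the regular data. \citet{BJN} study least trimmed squares when the outlying errors fall outside the range of the regular ones. \citet{IKCF} recover the oracle fit when the number of outliers is known and their shifts are at least of order $(\log n)^{1/2}$. Other restrictions on the contamination give consistency, without oracle efficiency \citep{DNS,DGKPX,DIKL}. \citet{KTZ} estimate a Gaussian distribution truncated to an unknown set of finite Vapnik--Chervonenkis (VC) dimension. There, observations are deleted, and the set can be learned as the support of the data.

In this paper we show that distance from the data is not needed. What matters is the probability and the complexity of a region containing the outliers. A \textit{slab} is the set between two parallel hyperplanes in the space of covariates and response. Suppose that the outliers lie in an unknown union of $k$ slabs with model probability $\alpha$. For GLG regression with a continuous covariate and $n^{-1/2}\le\alpha\le1/2$, we prove that
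\begin{equation}\label{threshold}
\text{oracle efficiency is attainable}\quad\Longleftrightarrow\quad k\alpha\log(1/\alpha)\to0 .
\end{equation}
The number of outliers does not appear in this condition. They may be a constant fraction of the sample and may depend on the regular observations. The condition allows regions that contain many regular observations, so the outliers need not be identifiable one by one.

The estimator that attains (\ref{threshold}) works for general smooth parametric regression models, with or without censoring. It needs no initial estimator. In particular, it does not rely on the conjectured $n^{1/2}$ consistency of the MM-estimator of \citet{SY}, which the regression procedure of \citet{ALMY} requires.

Several ingredients are borrowed. Describing outliers by a region of small probability is due to \citet{DG}, whose regions are the tails of the model. We impute censored responses as \citet{LMY} do, select the region by the comparison method of \citet{GL}, and use a minimum distance term in the spirit of \citet{DL}. Letting a tuning constant diverge to gain efficiency is a familiar device \citep[e.g.][]{SMZ}. The lower bounds use the second moment method for mixtures \citep[e.g.][]{ABDL} and an idea from learning with untrusted batches \citep{QV}.

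Section \ref{SecModel} sets out the model and the contamination. Section \ref{SecRTML} introduces the estimator and its properties, and Section \ref{SecLower} presents the lower bounds. Section \ref{SecExamples} applies the results to some usual types of outliers. Section \ref{SecConclusions} discusses what remains open. The formal statements and all proofs are in the Appendix.

\section{The model and the contamination}\label{SecModel}

\subsection{The censored regression model}
Let $x\in\mathbb R^p$ be a covariate vector and $y$ a real response with conditional density $f_\theta(y|x)$ and conditional law $P_\theta(\cdot|x)$, where $\theta\in\Theta\subset\mathbb R^q$. The true value is $\theta_0$. Our main example is the AFT model
\begin{equation}\label{AFT}
y=\mu+\beta^\top x+\sigma u,\qquad\theta=(\mu,\beta,\sigma,\lambda).
\end{equation}
Here $u$ is independent of $x$ and has the GLG density of \citet{P},
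\[
f_\lambda(u)\propto e^{-\phi(u,\lambda)},\qquad\phi(u,\lambda)=\frac{e^{\lambda u}-1-\lambda u}{\lambda^2},\qquad\phi(u,0)=\frac{u^2}2 .
\]
The censoring time $c\in(-\infty,\infty]$ is independent of $y$ given $x$. The law of $(x,c)$ is unknown, and $c$ may depend on $x$ in any way. An observation is $z=(x,y^*,\delta)$, with $y^*=\min(y,c)$ and $\delta=1\{y\le c\}$.

\subsection{Score functions and the oracle estimator}
Put $d_\theta=\nabla_\theta\log f_\theta$ and $d=d_{\theta_0}$. The score of an observation and its information matrix are
\[
v(z)=E[d(x,y)\,|\,z],\qquad\cI=E[v(z)v(z)^\top].
\]
The sample consists of $n$ observations in random order. Of these, $n_0=n-m$ are \textit{regular}: they are the first terms $z_1,\dots,z_{n_0}$ of an i.i.d. sequence from the model. The other $m$ are \textit{outliers}, and their values may depend on the regular data and on further randomness. The number $m$ is fixed or independent of the i.i.d. sequence, and $P(n_0\ge\nu n)\to1$ for some $\nu>0$.

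To first order, the ML estimator based on the regular observations is
\[
\theta^\circ=\theta_0+\cI^{-1}\frac1{n_0}\sum_{i=1}^{n_0}v(z_i).
\]
An estimator $\hat\theta$ is \textit{oracle efficient} if $n^{1/2}(\hat\theta-\theta^\circ)\to0$ in probability.

\subsection{Outlier regions}
Let $\cC$ be a VC class of Borel subsets of $\mathbb R^{p+1}$. The main example is the class of slabs $\{(x,y):b^\top x+b_0y\in J\}$, where $J$ is an interval; it includes hyperplanes and half-spaces. A \textit{region of order} $k$ is a union $A$ of $k$ members of $\cC$, possibly repeated. We regard the order $k(A)$ as part of the specification of $A$. The empty region has order $0$. We write $A_x=\{y:(x,y)\in A\}$.

A set $A$ \textit{covers} an uncensored observation if $y^*\in A_x$. It covers a censored observation if $A_x$ contains $(y^*,\infty)$ or $(-\infty,y^*]$. The \textit{size} of $A$ is
\[
\frac1n\sum_{i=1}^nP_{\theta_0}(A_{x_i}|x_i),
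\]
the expected fraction of the sample that would fall in $A$ if all responses were redrawn from the model.

The contamination is of \textit{type} $(k,\alpha,s)$ if, with probability tending to one, some region $A^*$ of order $k$ and size at most $\alpha$ covers all but at most $s$ outliers. The region may be random, and $k$, $\alpha$, $s$ may depend on $n$. An arbitrary set of $m$ outliers is of type $(0,0,m)$.

\section{The region truncated maximum likelihood estimator}\label{SecRTML}
The estimator depends on a constant $\kappa=\kappa_n$, which tends to infinity as slowly as we wish, and on a bound $K=K_n$ for the order of the regions. One may take $\kappa\le\log n$ and $K=\lceil n^{1/2}\rceil$. All regions used by the estimator have order at most $K$. Let $\chi(x)=1\{|x|\le\kappa\}$.

\subsection{Truncated estimating functions}
Given an observation $z$, let $\Pi_\theta(\cdot|z)$ be the law of two independent variables $Y$ and $Y'$, defined as follows. If $\delta=1$, then $Y=y^*$. If $\delta=0$, then $Y$ is drawn from $P_\theta(\cdot|x)$ conditioned to exceed $y^*$. The variable $Y'$ is drawn from $P_\theta(\cdot|x)$. For a function $g(x,y)$ and a Borel set $A$, put
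\[
W_A=1\{Y\notin A_x,\ Y'\notin A_x\},\qquad h_{g,A}=\chi(x)\,[g(x,Y)-g(x,Y')]\,W_A,
\]
\[
\psi(z;\theta,g,A)=\Pi_\theta[h_{g,A}|z],\qquad U_n(\theta,g,A)=\frac1n\sum_{i=1}^n\psi(z_i;\theta,g,A).
\]

These functions have two properties. First, $E\psi(z;\theta_0,g,A)=0$ for every censoring law. Indeed, at $\theta_0$ the variables $Y$ and $Y'$ are i.i.d. given $x$, and $h_{g,A}$ changes sign when they are exchanged.

Second, $\psi(z;\theta,g,A)=0$ whenever $A$ covers $z$. This is immediate when $Y\in A_x$ with probability one. In the remaining case $A_x\supset(-\infty,y^*]$, so $\psi$ is proportional to the integral of $h_{g,A}$ against $P_\theta(\cdot|x)\otimes P_\theta(\cdot|x)$, which is zero.

Let $U_n^0$ be the part of the sum $U_n$ due to the regular observations. The second property gives
\begin{equation}\label{stray}
|U_n(\theta,g,A)-U_n^0(\theta,g,A)|\le2s/n\qquad\text{if }A\supset A^*\text{ and }|g|\le1 .
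\end{equation}

\subsection{The outlier rejection rule}
Let $g_\theta$ be the vector $d_\theta/\kappa$ with each coordinate clipped to $[-1,1]$. Let $\cG$ be the set of indicators of half-spaces of $\mathbb R^{p+1}$. We measure the lack of fit of $\theta$ outside $A$ by
\[
D_n(\theta,A)=\max\Big\{|U_n(\theta,g_\theta,A)|_\infty,\ \ \sup_{g\in\cG}|U_n(\theta,g,A)|-\kappa n^{-1/2}\Big\}.
\]
The first term corresponds to truncated likelihood equations. The second is a goodness of fit term.

The cost of rejecting a region is based on
\[
\rho_n(k,\alpha)=\Big(\frac{k\bar\alpha}n\log\frac{ek}{\bar\alpha}\Big)^{1/2},\qquad\bar\alpha=\max\Big(\alpha,\frac{k\log n}n\Big),\qquad\rho_n(0,\alpha)=0.
\]
Up to a constant, $n\rho_n(k,\alpha)$ bounds the chance excess of regular observations over all regions of order $k$ and size $\alpha$. Informally, it is the number of outliers that can hide in such a region. We define
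\[
\alpha_\theta(A)=\frac1n\sum_{i=1}^n\chi(x_i)P_\theta(A_{x_i}|x_i),\qquad\pen_\theta(A)=\kappa\,\rho_n(k(A),\alpha_\theta(A)),
\]
and
\[
T_n(\theta,A)=\pen_\theta(A)+\sup_B\{D_n(\theta,A\cup B)-\pen_\theta(B)\},
\]
where $B$ ranges over all regions, including the empty one. Thus $T_n$ is small when $A$ is cheap and the fit survives the rejection of any further region.

\subsection{The RTML estimator}
The \textit{region truncated maximum likelihood} (RTML) \textit{estimator} $\hat\theta$ is the first component of a pair $(\hat\theta,\hat A)$ that minimizes $T_n(\theta,A)$, to within $1/n$, subject to $\theta\in\Theta$ and $\alpha_\theta(A)\le1/\kappa$.

Under contamination of type $(k,\alpha,s)$ with $k\le K$ and $\alpha\le1/\kappa$, Theorem \ref{TeoRate} of the Appendix gives
\begin{equation}\label{rate}
|\hat\theta-\theta_0|\le C\Big(\frac sn+\kappa\rho_n(k,\alpha)+\frac\kappa{n^{1/2}}\Big)
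\end{equation}
with probability tending to one. The covered outliers enter only through $\rho_n(k,\alpha)$. Taking $k=0$, we see that a fraction $\varepsilon$ of arbitrary outliers causes a bias of order at most $\varepsilon$.

Theorem \ref{TeoEff} shows that $\hat\theta$ is oracle efficient as soon as
\begin{equation}\label{cond}
\kappa^2n^{1/2}\rho_n(k,\alpha)\to0\qquad\text{and}\qquad\kappa s/n^{1/2}\to0 .
\end{equation}
The estimator is not given $k$, $\alpha$, $s$ or $m$.

For standard errors, put
\[
V(A)=\kappa^2\sum_{i=1}^n\psi(z_i;\hat\theta,g_{\hat\theta},A)\,\psi(z_i;\hat\theta,g_{\hat\theta},A)^\top .
\]
Let $\hat V$ be such a matrix whose trace is minimal, to within $1$, among the regions with $\alpha_{\hat\theta}(A)\le1/\kappa$. Under (\ref{cond}), $\hat V^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal.

These two theorems assume that $\Theta$ is compact, as does the consistency theorem of \citet{ALMY}. This is why the outliers may even be a majority. For model (\ref{AFT}), Theorem \ref{TeoGLG} leaves $\mu$, $\beta$ and $\sigma$ unrestricted. It requires the outliers to be fewer than the regular uncensored observations, which without censoring is the usual $50\%$ limit.

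\section{The limits of outlier removal}\label{SecLower}
We now consider model (\ref{AFT}) with an absolutely continuous covariate, and take $\cC$ to be the class of slabs.

Theorem \ref{TeoThreshold} establishes (\ref{threshold}). Suppose that $k\alpha\log(1/\alpha)\ge\gamma>0$. Then a number of outliers of order $(\gamma n)^{1/2}$ can be placed in $k$ randomly tilted slabs so that no test detects them consistently. Every estimator that is fully efficient on clean samples is displaced by them. This holds for every parameter value and every censoring law. The logarithm comes from the freedom to tilt the slabs.

Theorem \ref{TeoMinimax} concerns all estimators, efficient or not. For $k\le\alpha n/4$, it shows that an error of order $(k\alpha/n)^{1/2}$ cannot be avoided. Hence the middle term of (\ref{rate}) is optimal up to $\kappa$ and logarithmic factors. The terms $s/n$ and $n^{-1/2}$ are known to be necessary \citep{CGR}.

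Finally, one may ask whether a censored outlier could count as covered whenever $(x,y^*)\in A$. Theorem \ref{TeoCensored} shows that it cannot. No estimator is oracle efficient for all censoring laws against outliers censored at a single time, even a time at which no regular observation is censored. The reason is that such outliers imitate a small change in the unknown censoring law.

\section{Illustrations}\label{SecExamples}
We apply (\ref{cond}) to model (\ref{AFT}), with $\cC$ the class of slabs.

\subsection{Point mass contamination}
Suppose that the outliers are uncensored and that their responses take $k$ distinct values, with arbitrary multiplicities and covariates. They lie on $k$ hyperplanes, so $\alpha=0$. The RTML estimator is oracle efficient if $\kappa^2k\log n=o(n^{1/2})$.

The simulations of \citet{ALMY} replace $10\%$ of the responses by one value $y_0$, a scheme that they regard as generally least favorable. If these responses are recorded as uncensored, RTML is asymptotically equivalent to ML on the other $90\%$, for every sequence of values $y_0$. In contrast, a rule with one lower and one upper cutoff retains any outliers that lie between the cutoffs.

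\subsection{Clusters}
Suppose that uncensored outliers lie within vertical distance $w$ of $k$ regression hyperplanes. Then $\alpha\le Ckw$. For instance, $k=n^{0.4}$ and $w=n^{-0.85}$ satisfy (\ref{cond}) when $\kappa\le\log n$. The region may then contain of the order of $n^{0.55}$ regular observations, mixed with the outliers.

\subsection{Distant outliers}
Suppose that the outliers, censored or not, have true standardized residuals larger than $t_n$ in absolute value. Two half-spaces cover them, with $\alpha=P(|u|>t_n)$. Any prescribed divergence of $t_n$, however slow, is enough for a suitable choice of $\kappa$. The three kinds of outliers considered in this section may also occur together.

\section{Concluding remarks}\label{SecConclusions}
We have shown that full efficiency can be kept when a constant fraction of the sample is contaminated. For unions of slabs we have found the exact condition under which this is possible. The same estimator has a bias of optimal order when nothing is assumed about the outliers.

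The results are asymptotic, and we have not studied the computation of the estimator or its behavior in small samples. As defined here, it is not affine equivariant. Two logarithmic gaps also remain. Without a continuous covariate we only prove that $k\alpha\to0$ is necessary. For $\alpha<n^{-1/2}$, our sufficient condition also requires $k=o(n^{1/2}/\log n)$, and we do not claim that this logarithm is needed.

\appendix
\section{Appendix}
Subsection \ref{AppUpper} treats the RTML estimator in a general model. Subsection \ref{AppGLG} specializes to GLG errors, and Subsection \ref{AppLower} proves the lower bounds.

We write $\eta=\theta-\theta_0$ and $\xx=1+|x|$. The letter $C$ denotes constants that depend only on the model, $\theta_0$, the law of $(x,c)$, $\nu$ and $\cC$. The abbreviation w.h.p. means with probability tending to one. As usual, $\cC$ is assumed regular enough for the suprema below to be measurable. Statements about approximate minimizers may be read in outer probability.

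\subsection{Rate and efficiency of the RTML estimator}\label{AppUpper}
We use the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\Theta$ is compact and $\theta_0$ is an interior point. For all $(x,y)$, the density $f_\theta(y|x)$ is positive and twice differentiable in $\theta$.
\item\label{A2} $E|x|^2<\infty$. There are $r_0>0$ and a function $L(x,y)$ such that, whenever $\xx|\eta|\le r_0$,
\[
|f_\theta/f_{\theta_0}-1-\eta^\top d|\le|\eta|^2L,\qquad|d_\theta-d|\le|\eta|L .
\]
Moreover, $\int(|d|^2+L)f_{\theta_0}\,dy\le C\xx^2$ for all $x$.
\item\label{A3} $\cI$ is nonsingular, and $P(\delta=1,\ f_\theta(y|x)\ne f_{\theta_0}(y|x))>0$ for all $\theta\ne\theta_0$.
\item\label{A4} $\kappa\to\infty$, $K\ge1$ and $\xi_n:=\kappa^3(K\log n/n)^{1/2}\to0$.
\end{enumerate}

\begin{theorem}\label{TeoRate}
Assume \ref{A1}--\ref{A4}. There is a constant $C$ such that (\ref{rate}) holds w.h.p. under every contamination of type $(k,\alpha,s)$ with $k\le K$ and $\alpha\le1/\kappa$.
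\end{theorem}

\begin{theorem}\label{TeoEff}
Assume in addition (\ref{cond}). Then $\hat\theta$ is oracle efficient and $\hat V/n_0\to\cI$ in probability. Consequently $\hat V^{1/2}(\hat\theta-\theta_0)\overset{\mathcal L}{\to}N(0,I_q)$.
\end{theorem}

The proofs rest on four lemmas. We first record some properties of $\rho_n$. For large $n$, $1\le k\le K$ and $\alpha,\alpha'\in[0,1]$, we have $1\le\log(ek/\bar\alpha)\le\log n$. The derivative of $t\mapsto t\ell^{1/2}$, where $\ell=\log(ek/t^2)$, is $\ell^{1/2}-\ell^{-1/2}$. Hence $\rho_n$ is nondecreasing in $\alpha$, and
\begin{gather}
(k\bar\alpha/n)^{1/2}\le\rho_n(k,\alpha)\le(\bar\alpha k\log n/n)^{1/2}\le\bar\alpha,\label{r1}\\
\rho_n(k,\alpha)\le M^{1/2}\rho_n(k,\alpha')\quad\text{if }\bar\alpha\le M\bar\alpha'\text{ and }M\ge1,\label{r2}\\
|\rho_n(k,\alpha)-\rho_n(k,\alpha')|\le(k\log n/n)^{1/2}\,|\sqrt\alpha-\sqrt{\alpha'}|.\label{r3}
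\end{gather}

Integrating the first inequality of \ref{A2} and letting $\eta\to0$ gives $E[d|x]=0$. Let $y'$ be a draw from $P_{\theta_0}(\cdot|x)$, independent of $(y,c)$ given $x$. Then $\Pi_{\theta_0}(\cdot|z)$ is the conditional law of $(y,y')$ given $z$. Put
\[
\zeta=d(x,Y)-v(z)+d(x,Y').
\]

\begin{lemma}\label{LemSmooth}
(i) For all $\theta$ and all regions $A$,
\[
|\alpha_\theta(A)^{1/2}-\alpha_{\theta_0}(A)^{1/2}|\le C\kappa|\eta|,\qquad\kappa|\pen_\theta(A)-\pen_{\theta_0}(A)|\le C\xi_n|\eta| .
\]
(ii) There is an integrable $M_0(z)$ such that, for all $\theta$ and all $|h|\le2$,
\[
\big|\Pi_\theta[h|z]-\Pi_{\theta_0}[h|z]-\eta^\top\Pi_{\theta_0}[h\zeta|z]\big|\le M_0(z)|\eta|^2 .
\]
(iii) There is an integrable $M_1(z)$ such that, if $(1+\kappa)|\eta|\le r_0$, then for all Borel sets $R$ and all $g\in\cG$,
\[
|\psi(z;\theta,g,R)-\psi(z;\theta_0,g,R)|+|\psi(z;\theta,g_\theta,R)-\psi(z;\theta_0,g_{\theta_0},R)|\le M_1(z)|\eta| .
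\]
\end{lemma}

\begin{proof}
When $\xx|\eta|\le r_0$, write $l=f_\theta/f_{\theta_0}=1+a+b$, with $a=\eta^\top d$ and $|b|\le|\eta|^2L$. Since $(\sqrt l-1)^2\le\min\{(l-1)^2,|l-1|\}\le2a^2+2|b|$, we obtain
\begin{equation}\label{hell}
\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}\big)^2dy\le C\xx^2|\eta|^2 .
\end{equation}
This bound is trivial when $\xx|\eta|>r_0$. The triangle inequality in $L^2$ and (\ref{r3}) give (i).

For (ii), consider probability measures $\Pi$ and $\Pi'\propto(1+a_*+b_*)\Pi$. Then $\Pi'-\Pi=(a_*+b_*)\Pi-\Pi[a_*+b_*]\Pi'$, so that $\|\Pi'-\Pi\|_1\le2\min(1,\Pi|a_*|+\Pi|b_*|)$. Moreover,
\[
\Pi'-(1+a_*-\Pi[a_*])\Pi=b_*\Pi-\Pi[b_*]\Pi'-\Pi[a_*](\Pi'-\Pi).
\]
Distinguishing $\Pi|a_*|\le1$ from $\Pi|a_*|>1$, we see that the norm of this measure is at most $2\Pi[a_*^2]+4\Pi|b_*|$.

If $\xx|\eta|\le r_0$, apply this to $\Pi=\Pi_{\theta_0}(\cdot|z)$ and $\Pi'=\Pi_\theta(\cdot|z)\propto l(Y)l(Y')\Pi$. Here
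\[
a_*=a(Y)+a(Y'),\qquad b_*=b(Y)l(Y')+b(Y')+a(Y)(l(Y')-1),
\]
and $a_*-\Pi[a_*]=\eta^\top\zeta$. By the independence of $Y$ and $Y'$ and (\ref{hell}),
\[
\Pi|b_*|\le|\eta|^2\big(E[L|z]+E[L|x]+C\xx E[\,|d|\mid z]\big).
\]
The last factor is integrable, and so is $\Pi|d(x,Y)+d(x,Y')|^2$. If $\xx|\eta|>r_0$, the left side of (ii) is at most
\[
4+2|\eta|\Pi|\zeta|\le|\eta|^2\big(4\xx^2/r_0^2+2\xx\Pi|\zeta|/r_0\big),
\]
and the last factor is again integrable. This proves (ii). Part (iii) follows from (ii) and $\chi|g_\theta-g_{\theta_0}|\le|\eta|L/\kappa$.
\end{proof}

Let $\alpha^0_\theta(A)$ be the part of the sum $\alpha_\theta(A)$ due to the regular observations. Put $\rho(A)=\rho_n(k(A),\alpha^0_{\theta_0}(A))$, so that $\kappa\rho(A)\le\pen_{\theta_0}(A)$. Let $\cG_n$ consist of $\cG$ and the coordinates of $g_{\theta_0}$.

\begin{lemma}\label{LemNoise}
There is $\Delta=O_p(1)$ such that, for all $g\in\cG_n$ and all regions $A$, $B$,
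\begin{gather}
|U_n^0(\theta_0,g,\emptyset)|\le\Delta n^{-1/2},\label{n1}\\
|U_n^0(\theta_0,g,A\cup B)-U_n^0(\theta_0,g,\emptyset)|\le\Delta\,(\rho(A)+\rho(B)),\label{n2}\\
\frac1n\sum_{i=1}^{n_0}\chi(x_i)1_A(x_i,y_i)\le\Delta\Big(\alpha^0_{\theta_0}(A)+\frac{K\log n}n\Big).\label{n3}
\end{gather}
\end{lemma}

\begin{proof}
We use the following combination of Proposition 2.1 of \citet{GG} and Talagrand's inequality \citep{B}. Let $\mathcal F$ be a class of functions with $|f|\le2$ and $Ef^2\le\tau^2\le4$. Suppose that its covering numbers at radius $\epsilon\le2$ are at most $(a/\epsilon)^b$ in $L^2$ of every probability measure, where $a\ge20$ and $b\ge1$. Then, for at most $n$ i.i.d. observations and $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{EP}
\sup_{\mathcal F}\Big|\sum(f-Ef)\Big|\le C\big(\tau(nH)^{1/2}+H\big),\qquad H=b\log(a/\tau)+u .
\end{equation}

Condition on $n_0\ge\nu n$, and work with the i.i.d. triples $(x_i,y_i,y_i')$. Put $P(A)=E[\chi(x)1_A(x,y)]$. For $1\le k\le K$ and $t=2^{-j}\ge k\log n/n$, $j\ge0$, let $\mathcal F(k,t)$ consist of the functions
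\[
h_{g,A\cup B}-h_{g,B}\qquad\text{and}\qquad\chi1_A,
\]
where $g\in\cG_n$, $k(B)\le k(A)=k$ and $P(A)\le t$. They are bounded by $2$ and have second moments at most $8t$. Approximate $g$ and each of the at most $2k$ members of $\cC$ to within $\epsilon/(Ck)$. Since VC classes have polynomial covering numbers, those of $\mathcal F(k,t)$ are at most $(Ck/\epsilon)^{Ck}$.

Let $\ell=\log(ek/t)$, so that $k\ell\le nt$. Take $u=Mk\ell$ in (\ref{EP}), with $M\ge1$. The right side is then at most $CMn\rho_n(k,t)$. The exceptional probabilities add up to at most
\[
\sum_{k\ge1}\sum_{j\ge0}e^{-Mk(1+j\log2)}\le4e^{-M}.
\]
For each $A$, choose the smallest admissible $t\ge P(A)$ and use (\ref{r2}). We find that all the functions above satisfy
\[
\Big|\frac1n\sum_{i=1}^{n_0}(f-Ef)\Big|\le\Delta'\rho_n(k(A),P(A)),\qquad E\Delta'\le C .
\]
By Jensen's inequality, after enlarging $\Delta'$, the same bound holds for their conditional expectations given the $z_i$, and given the $x_i$.

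The conditional expectation of $\chi1_A$ given $x$ is $\chi P_{\theta_0}(A_x|x)$. Hence, if $P(A)\ge k\log n/n$, (\ref{r1}) yields
\[
\nu P(A)\le\alpha^0_{\theta_0}(A)+\Delta'\big(P(A)\,k\log n/n\big)^{1/2}.
\]
In all cases, therefore, $P(A)\le C(1+\Delta'^2)\max\{\alpha^0_{\theta_0}(A),k\log n/n\}$. With (\ref{r1}) this gives (\ref{n3}). With (\ref{r2}) it gives $\rho_n(k(A),P(A))\le O_p(1)\rho(A)$, uniformly in $A$.

For (\ref{n2}) we may suppose by symmetry that $k(B)\le k(A)$. Write
\[
h_{g,A\cup B}-h_{g,\emptyset}=(h_{g,A\cup B}-h_{g,B})+(h_{g,B}-h_{g,\emptyset}).
\]
Both terms have mean zero. They contribute $O_p(1)\rho(A)$ and $O_p(1)\rho(B)$, respectively. Finally, (\ref{n1}) follows from (\ref{EP}) for the class $\{h_{g,\emptyset}:g\in\cG_n\}$ and Jensen's inequality.
\end{proof}

Call a region \textit{small} if $\alpha_{\theta'}(A)\le1/\kappa$ for some $\theta'\in\Theta$. Let $\cR$ be the collection of unions of two small regions.

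\begin{lemma}\label{LemSmall}
(i) Uniformly in $R\in\cR$ and $\theta\in\Theta$,
\[
\frac1n\sum_{i=1}^{n_0}\chi(x_i)\Pi_\theta[1-W_R|z_i]=o_p(1).
\]
(ii) Suppose that $H_n(z,Y,Y')\to H(z,Y,Y')$ pointwise and $|H_n|\le\bar H$, with $E\bar H(z,y,y')<\infty$. Then, uniformly in $R\in\cR$,
\[
\frac1n\sum_{i=1}^{n_0}\chi(x_i)\Pi_{\theta_0}[H_nW_R|z_i]=\frac{n_0}nEH(z,y,y')+o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\omega_M(x)=\sup_{\theta,\theta'}\int(f_\theta-Mf_{\theta'})^+dy$. The integral is continuous in $(\theta,\theta')$ by Scheff\'e's lemma, and decreases to zero as $M\to\infty$. By Dini's theorem $\omega_M(x)\to0$, and so $E\omega_M(x)\to0$. For a small region $A$ and any $\theta$,
\[
\alpha^0_\theta(A)\le\frac M\kappa+\frac1n\sum_{i=1}^{n_0}\omega_M(x_i).
\]
Hence $\alpha^0_\theta(A)=o_p(1)$ uniformly, which deals with the event $Y'\in A_x$.

For the event $Y\in A_x$, the uncensored observations are handled by (\ref{n3}). For a censored one, put $S(z)=\min_\theta P_\theta(y>y^*|x)>0$. Then
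\[
\Pi_\theta(Y\in A_x|z)\le MP_\theta(A_x|x)+1\{S(z)<1/M\}.
\]
Averaging, and letting first $n$ and then $M$ tend to infinity, proves (i).

For (ii), use (i), dominated convergence and the law of large numbers, together with
\[
|\chi H_nW_R-H|\le M\chi(1-W_R)+\bar H1\{\bar H>M\}+|\chi H_n-H| .
\]
\end{proof}

\begin{lemma}\label{LemExp}
(i) W.h.p., for all $\theta\in\Theta$ and $R\in\cR$,
\[
|\eta|\le C\sup_{g\in\cG}|U_n^0(\theta,g,R)-U_n^0(\theta_0,g,R)| .
\]
(ii) For each fixed $C_1$, uniformly in $R\in\cR$ and $|\eta|\le C_1\kappa n^{-1/2}$,
\[
\kappa U_n^0(\theta,g_\theta,R)=\kappa U_n^0(\theta_0,g_{\theta_0},R)-\frac{n_0}n\cI\eta+o_p(1)|\eta| .
\]
(iii) $\kappa U_n^0(\theta_0,g_{\theta_0},\emptyset)=\frac{n_0}n\cI(\theta^\circ-\theta_0)+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $J(g,R)=n^{-1}\sum_{i\le n_0}\Pi_{\theta_0}[h_{g,R}\zeta^\top|z_i]$. Given $x$, the variable $y'$ is independent of $(y,z)$, and $E[d|x]=E[v|x]=0$. Hence, for square integrable $g$,
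\begin{equation}\label{deriv}
E\big[(g(x,y)-g(x,y'))\zeta^\top\big]=-E[g(x,y)v(z)^\top].
\end{equation}

(i) The vectors $E[gv]$, $g\in\cG$, span $\mathbb R^q$. Indeed, suppose that $b$ is orthogonal to all of them. By the Cram\'er--Wold theorem $E[b^\top v|x,y]=0$. Then $b^\top\cI b=E[(b^\top v)(b^\top d)]=0$, so $b=0$. Choose $q$ functions in $\cG$ for which these vectors form a basis. For each of them, Lemmas \ref{LemSmooth}(ii) and \ref{LemSmall}(ii) and (\ref{deriv}) give
\[
\Big|U_n^0(\theta,g,R)-U_n^0(\theta_0,g,R)+\frac{n_0}nE[gv]^\top\eta\Big|\le o_p(1)|\eta|+(EM_0+o_p(1))|\eta|^2 .
\]
This proves (i) for $|\eta|\le r_1$, where $r_1>0$ is a small constant.

For the other values of $\theta$, let $m_g(\theta)=E\,\Pi_\theta[g(x,Y)-g(x,Y')|z]$. The integrand is bounded and continuous in $\theta$. By Lemma \ref{LemSmall}(i) and the uniform law of large numbers, for each fixed $g\in\cG$,
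\[
U_n^0(\theta,g,R)=\frac{n_0}nm_g(\theta)+o_p(1)
\]
uniformly in $\theta$ and $R$. We have $m_g(\theta_0)=0$. By compactness, it is enough to show that for each $\theta\ne\theta_0$ some $m_g(\theta)$ is nonzero.

Suppose that they all vanish. Draw $z$ from the model and then $(Y,Y')$ from $\Pi_\theta(\cdot|z)$. By the Cram\'er--Wold theorem, $(x,Y)$ and $(x,Y')$ have the same law. Fix $x$ outside a null set, and put $S_\theta(t)=P_\theta(y>t|x)$ and $r=S_{\theta_0}/S_\theta$. Separating the cases $c\ge t$ and $c<t$, we find
\[
P(Y>t|x)=S_\theta(t)\,E[r(\min(t,c))|x].
\]
The left side equals $S_\theta(t)$, and $r(-\infty)=1$. Hence $\int_{-\infty}^tr'(w)P(c>w|x)\,dw=0$ for all $t$. It follows that $r=1$ on the half-line where $P(c>w|x)>0$. Thus $f_\theta=f_{\theta_0}$ almost everywhere on it, and $\theta=\theta_0$ by \ref{A3}.

(ii) For large $n$ we have $(1+\kappa)|\eta|\le r_0$, and $\kappa|\eta|\to0$ uniformly. Put $G_\theta=\kappa g_\theta$. By Lemma \ref{LemSmooth}(ii),
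\[
U_n^0(\theta,G_\theta,R)-U_n^0(\theta_0,G_\theta,R)=J(G_\theta,R)\eta+O_p(\kappa|\eta|^2).
\]
We have $\chi|G_\theta-G_{\theta_0}|_\infty\le\min(2\kappa,|\eta|L)\le(2\kappa|\eta|L)^{1/2}$. By the Cauchy--Schwarz inequality, $J(G_\theta,R)-J(G_{\theta_0},R)=o_p(1)$. Next, $G_{\theta_0}\to d$ pointwise and $|G_{\theta_0}|\le|d|$. So Lemma \ref{LemSmall}(ii) and (\ref{deriv}) give $J(G_{\theta_0},R)=-(n_0/n)\cI+o_p(1)$.

It remains to show that $U_n^0(\theta_0,G_\theta-G_{\theta_0},R)=o_p(1)|\eta|$. Let $\dot d$ be the derivative of $d_\theta$ at $\theta_0$; its norm is at most $L$. The function
\[
\chi\sup_{0<|\eta|\le C_1\kappa n^{-1/2}}|G_\theta-G_{\theta_0}-\dot d\eta|/|\eta|
\]
is at most $2L$ and tends to zero pointwise, hence in mean. We may therefore replace $G_\theta-G_{\theta_0}$ by $\dot d\eta$. Finally, $U_n^0(\theta_0,\dot d,R)=o_p(1)$ by Lemma \ref{LemSmall}(ii), since $E[\dot d(x,y)-\dot d(x,y')]=0$.

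(iii) The difference $\kappa\psi(z;\theta_0,g_{\theta_0},\emptyset)-v(z)$ is the conditional expectation, given $z$, of $(\chi G_{\theta_0}-d)(x,y)-(\chi G_{\theta_0}-d)(x,y')$. Its mean is zero and its variance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoRate}]
Put $b_n=s/n+\kappa\rho_n(k,\alpha)+\kappa n^{-1/2}$ and $\hat\eta=\hat\theta-\theta_0$. W.h.p. the region $A^*$ exists, the bound in Lemma \ref{LemExp}(i) holds, and $\Delta\le\kappa/2$. We work on this event. By (\ref{n1}) and (\ref{n2}), for $g\in\cG_n$ and all regions $A$, $B$,
\begin{equation}\label{null}
|U_n^0(\theta_0,g,A\cup B)|\le\Delta n^{-1/2}+\tfrac12\pen_{\theta_0}(A)+\tfrac12\pen_{\theta_0}(B).
\end{equation}
The pair $(\theta_0,A^*)$ is feasible. By (\ref{stray}) and (\ref{null}), $T_n(\theta_0,A^*)\le2b_n$. Therefore
\begin{equation}\label{Tbound}
T_n(\hat\theta,\hat A)\le3b_n .
\end{equation}
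Taking $B=\emptyset$ and $B=A^*$ in the definition of $T_n$, we obtain
\begin{equation}\label{two}
\pen_{\hat\theta}(\hat A)+D_n(\hat\theta,\hat A)\le T_n(\hat\theta,\hat A),\qquad D_n(\hat\theta,\hat A\cup A^*)\le T_n(\hat\theta,\hat A)+\pen_{\hat\theta}(A^*).
\end{equation}
By Lemma \ref{LemSmooth}(i), both $\pen_{\theta_0}(\hat A)$ and $\pen_{\hat\theta}(A^*)$ are at most $3b_n+C\xi_n|\hat\eta|$.

Let $R=\hat A\cup A^*$, which belongs to $\cR$. For $g\in\cG$, (\ref{stray}), (\ref{null}) and (\ref{two}) give
\[
|U_n^0(\hat\theta,g,R)|+|U_n^0(\theta_0,g,R)|\le Cb_n+C\xi_n|\hat\eta| .
\]
By Lemma \ref{LemExp}(i), $|\hat\eta|\le Cb_n+C\xi_n|\hat\eta|$. The result follows since $\xi_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoEff}]
By Theorem \ref{TeoRate} and the central limit theorem, both $\hat\theta$ and $\theta^\circ$ lie w.h.p. in a ball $|\eta|\le C_1\kappa n^{-1/2}$. If $k\ge1$, then (\ref{cond}) and (\ref{r1}) imply $\kappa^4\alpha\to0$. So, by Lemma \ref{LemSmooth}(i), throughout this ball and for large $n$,
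\begin{equation}\label{penstar}
\alpha_\theta(A^*)\le1/\kappa,\qquad\kappa\pen_\theta(A^*)=o(1)(n^{-1/2}+|\eta|).
\end{equation}
This is trivial if $k=0$. Now combine Lemma \ref{LemExp}(ii)--(iii), (\ref{stray}), (\ref{n2}) and Lemma \ref{LemSmooth}(i). Uniformly over the ball and over small regions with $A\cup B\supset A^*$,
\begin{multline}\label{key}
\Big|\kappa U_n(\theta,g_\theta,A\cup B)+\frac{n_0}n\cI(\theta-\theta^\circ)\Big|_\infty\\
\le\kappa\pen_\theta(A)+\kappa\pen_\theta(B)+o_p(1)(n^{-1/2}+|\eta|).
\end{multline}

We claim that $\kappa T_n(\theta^\circ,A^*)=o_p(n^{-1/2})$. Let $g$ be a member of $\cG$ or a coordinate of $g_{\theta^\circ}$. By (\ref{stray}), (\ref{null}) and parts (i) and (iii) of Lemma \ref{LemSmooth}, uniformly in $g$ and $B$,
\[
|U_n(\theta^\circ,g,A^*\cup B)|\le O_p(n^{-1/2})+\tfrac12\pen_{\theta^\circ}(B).
\]
Hence, w.h.p., the second term of $D_n(\theta^\circ,A^*\cup B)$ is at most $\pen_{\theta^\circ}(B)$ for all $B$. The same holds for the first term when $B$ is not small, because then $\pen_{\theta^\circ}(B)\ge(\kappa/n)^{1/2}$ by (\ref{r1}). When $B$ is small, (\ref{penstar}) and (\ref{key}) bound the first term by $\pen_{\theta^\circ}(B)+o_p(\kappa^{-1}n^{-1/2})$. This proves the claim.

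The pair $(\theta^\circ,A^*)$ is feasible w.h.p., so $\kappa T_n(\hat\theta,\hat A)=o_p(n^{-1/2})$. Apply (\ref{key}) with $(\theta,A,B)=(\hat\theta,\hat A,A^*)$, and use (\ref{two}) and (\ref{penstar}). We get
\[
|\hat\theta-\theta^\circ|\le o_p(1)(n^{-1/2}+|\hat\eta|)\le o_p(1)(n^{-1/2}+|\hat\theta-\theta^\circ|).
\]
Thus $\hat\theta$ is oracle efficient.

For the variance, we first show that, uniformly over small regions $A$,
\[
\frac1n\sum_{i=1}^{n_0}|\kappa\psi(z_i;\hat\theta,g_{\hat\theta},A)-v(z_i)|^2=o_p(1).
\]
By Lemma \ref{LemSmooth}(iii) and $|\psi|_\infty\le2$, replacing $\hat\theta$ by $\theta_0$ changes $\kappa\psi$ by a vector of squared norm at most $C\kappa^2M_1(z)|\hat\eta|$. The average of these bounds is $o_p(1)$. At $\theta_0$, put $F=d(x,Y)-d(x,Y')$ and $F_n=G_{\theta_0}(x,Y)-G_{\theta_0}(x,Y')$. Jensen's inequality bounds each term by
\[
\Pi_{\theta_0}\big[\chi W_A|F_n-F|^2+(1-\chi W_A)|F|^2\,\big|\,z_i\big].
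\]
Their average is $o_p(1)$ by Lemma \ref{LemSmall}(ii) and the law of large numbers.

Hence the regular observations contribute $n_0\cI+o_p(n)$ to $V(A)$, uniformly over the competing regions. The outliers add a positive semidefinite matrix. For the competing region $A^*$, the trace of this matrix is at most $C\kappa^2s=o(n)$. For the selected region its trace is therefore $o_p(n)$, and $\hat V=n_0\cI+o_p(n)$.
\end{proof}

\subsection{The case of GLG errors}\label{AppGLG}
From now on the model is (\ref{AFT}), and we assume:
\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} $E|x|^2<\infty$, and $x$ is not concentrated on an affine hyperplane.
\end{enumerate}

\begin{theorem}\label{TeoGLG}
(i) Let $\Theta$ be a compact subset of $\{\sigma>0\}$ with $\theta_0$ in its interior. Then \ref{A1}--\ref{A3} hold for every censoring law.

(ii) Let $\Theta=\{\sigma>0,\ |\lambda|\le\Lambda\}$, with $|\lambda_0|<\Lambda$. In the minimization of $T_n$, require also that $A$ contain at most half of the uncensored observations with $|x_i|\le\kappa$. Suppose that $x$ gives no mass to affine hyperplanes, and that $m\le(P(\delta=1)-\gamma)n_0$ w.h.p. for some $\gamma>0$. Assume \ref{A4}, and let the contamination be as in Theorem \ref{TeoEff}. Then the conclusions of Theorem \ref{TeoEff} hold.
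\end{theorem}

\begin{proof}
(i) We have $\phi(u,\lambda)=u^2a(\lambda u)$, where $a(t)=\int_0^1(1-w)e^{wt}dw$. This function satisfies $0<a''\le a'\le a\le1+e^t$ and $a(t)\ge1/(2+|t|)$. For bounded $\lambda$, it follows that $\phi\ge|u|/C-C$. It also follows that the derivatives of $\phi$ of order at most two are bounded by a polynomial in $|u|$ times $\min(1+\phi,1+e^{\lambda u})$. So $e^{-\phi}$ and its derivatives of order at most two are bounded by $Ce^{-|u|/C}$. In particular, the normalizing constant is twice continuously differentiable, and \ref{A1} holds.

Let $p_\tau$ be the GLG density with location, scale and shape $\tau$, and put $\tau_0=(0,\sigma_0,\lambda_0)$. For a small ball $N$ around $\tau_0$, the bounds above show that $\sup_N\|\nabla^2p_\tau\|$ is integrable and that $\nabla\log p_{\tau_0}$ is square integrable under $p_{\tau_0}$.

The function $\sup_N\|\nabla^2\log p_\tau\|$ is also integrable under $p_{\tau_0}$. To see this, let $u$ and $u_0$ be the values of the same point standardized by $\tau$ and by $\tau_0$. Then $\lambda u\le\lambda_0u_0+\epsilon|u_0|+C$, where $\epsilon$ can be made small by shrinking $N$. Moreover $e^{\lambda_0u_0}=1+\lambda_0u_0+\lambda_0^2\phi(u_0,\lambda_0)$. The function is thus bounded by a polynomial in $|u_0|$ times $(1+\phi(u_0,\lambda_0))e^{\epsilon|u_0|}$.

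Under $\theta$, the residual $y-\mu_0-\beta_0^\top x$ has density $p_\tau$, where $\tau-\tau_0$ is a linear function of $\eta$ with norm at most $\xx$. By Taylor's formula, \ref{A2} holds with
\[
L=C\xx^2\sup_{\tau\in N}\big(\|\nabla^2p_\tau\|/p_{\tau_0}+\|\nabla^2\log p_\tau\|\big),
\]
evaluated at that residual.

For \ref{A3}, note that for almost every $x$ the uncensored responses have a positive density on a left half-line. The densities and the scores are analytic in $y$, so an identity between them on this half-line holds for all $y$. The density determines its mode $\mu+\beta^\top x$ and the function $-\partial_y^2\log f_\theta=\sigma^{-2}e^{\lambda u}$. By \ref{B1}, it determines $\theta$. Modulo constants, the scores for location, scale and shape span $\{e^{\lambda_0u},ue^{\lambda_0u},u\}$ if $\lambda_0\ne0$, and $\{u,u^2,u^3\}$ if $\lambda_0=0$. They are therefore linearly independent. Since $v=d$ when $\delta=1$, \ref{B1} implies that $\cI$ is nonsingular.

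(ii) Lemmas \ref{LemSmooth} and \ref{LemNoise} do not use compactness. By (\ref{n3}), $A^*$ contains $o_p(n)$ regular uncensored observations with $|x_i|\le\kappa$. So it satisfies the new constraint w.h.p., and (\ref{Tbound}) and (\ref{two}) remain valid. In particular, $\sup_{\cG}|U_n(\hat\theta,g,\hat A)|=o_p(1)$.

Let $\mathcal J$ be the set of regular uncensored observations with $|x_i|\le\kappa$ that lie outside $\hat A$. By the new constraint,
\[
|\mathcal J|\ge\tfrac12(n_0P(\delta=1)-m)-o_p(n).
\]
As $n_0\ge n/2$ w.h.p., we have $|\mathcal J|\ge\gamma_1n$ w.h.p., with $\gamma_1=\gamma/5$.

Let $S$ be a slab or the complement of a slab. Every observation satisfies $\psi(z;\hat\theta,1_S,\hat A)\ge-P_{\hat\theta}(S_x|x)$. Those in $\mathcal J\cap S$ satisfy $\psi\ge1-P_{\hat\theta}(\hat A_x|x)-P_{\hat\theta}(S_x|x)$. Since $1_S$ is a sum or difference of members of $\cG$, we obtain, uniformly in $S$,
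\begin{equation}\label{count}
|\mathcal J\cap S|/n\le\sup_xP_{\hat\theta}(S_x|x)+o_p(1).
\end{equation}

Choose $t$ so that $P(|y|>t)<\gamma_1/4$ and $\int_{|u|>t}f_\lambda<\gamma_1/4$ for all $|\lambda|\le\Lambda$. With $S=\{|y|\le t\}$, (\ref{count}) gives $\gamma_1/2\le Ct/\hat\sigma$ w.h.p., so $\hat\sigma$ is bounded above. Next take for $S$ the complement of the slab $\{|y-\hat\mu-\hat\beta^\top x|\le t\hat\sigma\}$. By (\ref{count}) and the uniform law of large numbers for slabs, this slab has true probability at least $\gamma_1/4$ w.h.p.

The true conditional density of $y$ is bounded, so $\hat\sigma$ is bounded away from zero. Since $x$ gives no mass to hyperplanes, $P(|y-\mu-\beta^\top x|\le C)\to0$ as $|(\mu,\beta)|\to\infty$, so $(\hat\mu,\hat\beta)$ is bounded. Thus $\hat\theta$ lies w.h.p. in a fixed compact neighborhood $\Theta_1$ of $\theta_0$. The proofs of Theorems \ref{TeoRate} and \ref{TeoEff} now apply, with small regions defined relative to $\Theta_1$.
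\end{proof}

\subsection{Lower bounds}\label{AppLower}
Here $\cC$ is the class of slabs. Theorems \ref{TeoThreshold} and \ref{TeoMinimax} use one more assumption.
\begin{enumerate}[label=\textbf{B\arabic*}]\setcounter{enumi}{1}
\item\label{B2} The first coordinate $x^{(1)}$ of $x$ has a Lebesgue density.
\end{enumerate}

\begin{theorem}\label{TeoThreshold}
Assume \ref{B1} and \ref{B2}, and let $\Theta$ be as in Theorem \ref{TeoGLG}(i). Let $k=k_n\ge1$ and $\alpha=\alpha_n\in(0,1/2]$.

(i) Suppose that $k\alpha\log(1/\alpha)\ge\gamma>0$. There is a contamination of type $(k,\alpha,0)$ under which every estimator $\tilde\theta$ that is oracle efficient on clean samples satisfies
\[
n^{1/2}|\tilde\theta-\theta^\circ|\ge\gamma^{1/2}/C\qquad\text{w.h.p.}
\]

(ii) Suppose that $\alpha\ge n^{-1/2}$. An estimator that is oracle efficient under every contamination of type $(k,\alpha,0)$ exists if and only if $k\alpha\log(1/\alpha)\to0$.
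\end{theorem}

\begin{proof}
(i) We begin by choosing a window for the outliers. Take $M$ so large that $\{x:|x|\le M,\ P(c>-M|x)\ge1/2\}$ has positive probability. Condition the law of $x$ on this set, and then on a set where the density of $x^{(1)}$ is bounded. Call the result $Q$. Under $Q$, the variable $t=(x^{(1)}+M)/(2M)$ lies in $[0,1]$ and has a bounded density.

Write $\epsilon=y-\mu_0-\beta_0^\top x$. Choose $\epsilon_0\le-2$ so that $y\le-M$ whenever $|x|\le M$ and $\epsilon\le\epsilon_0+1$. On the window $\{\delta=1,\ \epsilon_0\le\epsilon\le\epsilon_0+1\}$, the law $P$ of a regular observation dominates $Q(dx)\,d\epsilon/C$. The window lies to the left of the mode, so the $\mu$-coordinate of $v$ is at most $-1/C$ on it.

We now draw the region. Let $a_j,b_j$, $1\le j\le k$, be independent and uniform on $[0,1/3]$. Put $w=\alpha/\max(3,\sup f_{\theta_0})$ and
\[
S_j=\big\{(x,y):\ 0\le k(\epsilon-\epsilon_0)-(j-1)-a_j-b_jt\le w\big\}.
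\]
Each $S_j$ is a slab of vertical width $w/k$, so their union has size at most $\alpha$. For $t\in[0,1]$, the slab $S_j$ stays in the strip $j-1\le k(\epsilon-\epsilon_0)\le j$.

Let $H$ be the law of an uncensored observation obtained by drawing $x$ from $Q$, $j$ uniformly, and $y$ uniformly on the section of $S_j$ at $x$. Given the slabs, draw $n$ independent observations from $(1-\varepsilon)P+\varepsilon H$, where $\varepsilon=rn^{-1/2}$ and $r$ is chosen below. This is a contamination of type $(k,\alpha,0)$.

Let $Z_n$ be the density of the resulting sample with respect to $P^n$, after averaging over the slabs. Primes denote an independent copy of the slabs. Then
\[
E_{P^n}Z_n^2=E\Big(1-\varepsilon^2+\varepsilon^2\int\frac{dH}{dP}\frac{dH'}{dP}\,dP\Big)^n\le E\exp\Big(r^2\int\frac{dH}{dP}\frac{dH'}{dP}\,dP\Big).
\]
The density of $H$ with respect to $Q(dx)\,d\epsilon$ is $w^{-1}\sum_j1_{S_j}$, and slabs in different strips do not overlap. Hence the integral is at most $(C/k)\sum_jO_j$, where the variables
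\[
O_j=w^{-2}E_Q\big(w-|a_j-a_j'+(b_j-b_j')t|\big)^+
\]
are i.i.d. The function $(w-|\cdot|)^+$ has integral $w^2$, and both $t$ and $a_1$ have bounded densities. With $D=|b_1-b_1'|$, it follows that
\[
O_1\le C\min(1/\alpha,1/D),\qquad E[O_1|b_1,b_1']\le3,\qquad P(D\le\alpha^{1/2})\le6\alpha^{1/2}.
\]
Using $e^u\le1+ue^u$, we get
\[
E\exp\Big(\frac{Cr^2O_1}k\Big)\le1+\frac{Cr^2}kE\exp\Big(\frac{Cr^2}k\min\Big(\frac1\alpha,\frac1D\Big)\Big).
\]
Splitting at $D=\alpha^{1/2}$ and taking the $k$th power, we obtain
\begin{equation}\label{second}
\log E_{P^n}Z_n^2\le C_2r^2\Big\{\exp\Big(\frac{C_2r^2}{k\alpha^{1/2}}\Big)+\alpha^{1/2}\exp\Big(\frac{C_2r^2}{k\alpha}\Big)\Big\},
\end{equation}
where $C_2$ does not depend on $n$, $k$, $\alpha$ or $r$. Take $r^2=\gamma/(2C_2)$. Then $C_2r^2/(k\alpha)\le\frac12\log(1/\alpha)$. The second term in braces is at most $1$, and the first is at most $\exp(\frac12\alpha^{1/2}\log(1/\alpha))\le2$. So $E_{P^n}Z_n^2$ is bounded.

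By the Cauchy--Schwarz inequality, events with vanishing probability under $P^n$ also have vanishing probability under the contamination. The expansion
\[
n^{1/2}\cI(\tilde\theta-\theta_0)=n^{-1/2}\sum_{i=1}^nv(z_i)+o_p(1)
\]
holds under $P^n$ by assumption, and therefore also under the contamination. Since $m/n^{1/2}\to r$ in probability,
\[
n^{1/2}\cI(\tilde\theta-\theta^\circ)=n^{-1/2}\sum_{\text{outliers}}v(z_i)+o_p(1).
\]
The $\mu$-coordinate of the right side is at most $-r/C+o_p(1)$, which proves (i).

(ii) A clean sample is of type $(k,\alpha,0)$. So necessity follows by applying (i) along a subsequence. Conversely, suppose that $k\alpha\log(1/\alpha)\to0$. Then $\alpha\to0$ and, eventually, $k\le1/\alpha$. Since $\alpha\ge n^{-1/2}$, we also have $k=o(n^{1/2}/\log n)$. Hence $\bar\alpha=\alpha$ for large $n$, and
\[
n\rho_n^2(k,\alpha)\le3k\alpha\log(1/\alpha)\to0 .
\]
Take $K=\lceil n^{1/2}\rceil$, and let $\kappa\le\log n$ tend to infinity so slowly that (\ref{cond}) holds. Then $\alpha\le1/\kappa$ eventually, and Theorems \ref{TeoEff} and \ref{TeoGLG} apply.
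\end{proof}

\begin{remark}
The factor $\kappa$ in (\ref{cond}) cannot be removed by using another estimator. For $k=r=1$ and any fixed $\alpha$, the bound (\ref{second}) is finite. So an estimator that is efficient on clean samples misses $\theta^\circ$ by $n^{-1/2}/C$, with $C$ independent of $\alpha$. By a diagonal argument, it also does so along some sequence $\alpha_n\to0$.
\end{remark}

\begin{remark}
Without \ref{B2}, take $b_j=0$ and use only $O_1\le C/\alpha$ and $EO_1\le3$. The same proof shows that $k\alpha\to0$ is necessary.
\end{remark}

\begin{theorem}\label{TeoMinimax}
Assume \ref{B1} and \ref{B2}. There is $\gamma>0$ with the following property. Let $\alpha\le1$ and $1\le k\le\alpha n/4$, and let $\theta_1$ be obtained from $\theta_0$ by adding $t=\gamma(k\alpha/n)^{1/2}$ to the intercept. For every estimator $\tilde\theta$, there are a true value $\theta\in\{\theta_0,\theta_1\}$ and a contamination of type $(k,\alpha,0)$ such that $P(|\tilde\theta-\theta|\ge t/2)\ge1/4$.
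\end{theorem}

\begin{proof}
Put $m=\lfloor\alpha n/4\rfloor$ and $N=\lceil k/\alpha\rceil$, so that $m\ge\alpha n/8$ and $N\le n_0$. Divide the range of $x^{(1)}$ into $N$ intervals of equal probability. Each interval defines a vertical slab. Draw $n_0$ pairs $(x_i,c_i)$, and let $n_j$ be the number in slab $j$.

By (\ref{hell}) at $x=0$ and translation invariance, the joint laws of the responses in slab $j$ under $\theta_0$ and $\theta_1$ are within total variation distance $Ctn_j^{1/2}$. Couple them maximally, independently over $j$. This gives two regular samples. Let $F$ be the set of slabs in which they differ. Since $En_j^2\le2(n_0/N)^2$,
\[
E|F|\le Ct(nN)^{1/2}\le C\gamma k,\qquad E\sum_{j\in F}n_j\le Ct\,n(n/N)^{1/2}\le C\gamma\alpha n .
\]
For small $\gamma$, the event $\{|F|\le k-1,\ \sum_Fn_j\le m\}$ has probability at least $1/2$.

On this event, add to each sample the observations of the other sample in the slabs of $F$. Then, in all cases, bring the number of outliers up to $m$ with copies of one fixed uncensored observation. The outliers are covered by at most $k-1$ vertical slabs and one horizontal hyperplane, of total size at most $2m/n\le\alpha$. On the event above the two contaminated samples coincide, so $\tilde\theta$ is at distance at least $t/2$ from one of the two parameters.
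\end{proof}

\begin{theorem}\label{TeoCensored}
Assume \ref{B1}. For every estimator $\tilde\theta$ there are a censoring law $G$, not depending on $x$ or $n$, and a contamination under which $\tilde\theta$ is not oracle efficient. The outliers of this contamination, if any, are all censored at a single time $t_n\in(0,1)$ with $G(\{t_n\})=0$.
\end{theorem}

\begin{proof}
For $j\ge1$, put $\varepsilon_j=4^{-j}$ and $n_j=\varepsilon_j^{-2}$, and fix distinct times $\tau_j\in(0,1)$. For $\omega\in\{0,1\}^{\mathbb N}$, let $G_\omega$ give mass $\omega_j\varepsilon_j$ to $\tau_j$ and the remaining mass, which is at least $2/3$, to $+\infty$. Let $P_\omega$ and $\cI_\omega$ be the corresponding law of $z$ and information matrix. The function $v$ does not depend on $\omega$. With $\cI_\infty=E[dd^\top]$, we have $\frac23\cI_\infty\le\cI_\omega\le\cI_\infty$.

Let $\pi_j=P(y>\tau_j)$. Let $H_j$ and $H_j'$ be the laws of $(x,\tau_j,0)$ and $(x,y,1)$, given $y>\tau_j$. If $n=n_j$ and $\omega_j=0$, draw the contaminated sample from
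\[
Q=(1-\varepsilon_j\pi_j)P_\omega+\varepsilon_j\pi_jH_j .
\]
For other values of $n$, use no outliers.

Suppose that $\omega_j=0$, and let $\omega'$ be $\omega$ with its $j$th coordinate changed to $1$. Then $P_{\omega'}=P_\omega+\varepsilon_j\pi_j(H_j-H_j')$, so $Q-P_{\omega'}=\varepsilon_j\pi_j(H_j'-P_\omega)$. Both $\pi_jH_j'$ and $P_\omega$ are at most $2P_{\omega'}$. Hence $|dQ/dP_{\omega'}-1|\le2\varepsilon_j$, and the likelihood ratio of $Q^{n_j}$ to $P_{\omega'}^{n_j}$ has second moment at most $e^4$.

Suppose that, for every $\omega$, the estimator is oracle efficient both on clean samples and under this contamination. Fix $\epsilon>0$. Let $p_j(\omega)$ and $p_j^*(\omega)$ be the probabilities that $n^{1/2}|\tilde\theta-\theta^\circ|>\epsilon$ at $n=n_j$ in these two situations. By dominated convergence, their averages over independent fair coins $\omega_1,\omega_2,\dots$ tend to zero. So we can choose, for each $j$, a pair $\omega,\omega'$ as above in such a way that $p_j^*(\omega)+p_j(\omega')\to0$.

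By the bound on the likelihood ratio, both approximations of $\tilde\theta$ hold w.h.p. under $Q^{n}$, $n=n_j$. Therefore
\[
\Big|\cI_{\omega'}^{-1}n^{-1/2}\sum_{i=1}^nv(z_i)-\cI_\omega^{-1}\frac{n^{1/2}}{n_0}\sum_{i=1}^{n_0}v(z_i)\Big|\le2\epsilon\qquad\text{w.h.p.}
\]
Since $\|\cI_\omega-\cI_{\omega'}\|\le C\varepsilon_j$ and $n_0/n\to1$, it follows that $|n^{-1/2}\sum_{\text{outliers}}v(z_i)|\le C\epsilon$ w.h.p.

The $\mu$-coordinate of $v$ at a censored observation is the hazard rate at its censoring time. So the $\mu$-coordinate of the last normalized sum has mean $Ef_{\theta_0}(\tau_j|x)$ and variance at most $\varepsilon_jE|d|^2$. The mean is bounded away from zero and the variance tends to zero. For small $\epsilon$ this is a contradiction.
\end{proof}

\end{document}
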